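# Sample Complexity of Power-Law Ising Networks Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact recovery of a random power-law graph from samples of an Ising model defined on it. The graph has $p$ nodes, exponent $\alpha$, branching factor $\nu$ and polynomially growing maximum degree $\Delta$. The edge potentials are unknown, have arbitrary signs, and have magnitudes between a fixed fraction of $\theta$ and $\theta$. For zero node potentials, we prove that the optimal sample size is of order $e^{\Theta(H)}\theta^{-2}\ln p$. When $2<\alpha<3$, this holds at every temperature with $H=\Delta\theta^{1/(3-\alpha)}$. When $\alpha>3$, it holds with $H=0$ below the critical point $\nu\tanh\theta=1$ and with $H=\Delta$ above it. Our algorithms run in polynomial time in the paramagnetic phase and, for $2<\alpha<3$, at couplings that exceed the critical value by an unbounded factor.**

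***Index Terms*—Ising model, power-law graph, sample complexity, phase transition**

## I. Introduction

Graphical model selection asks for the graph of a Markov network, given independent samples from its distribution. As in channel coding, a full answer has two parts. An achievability result gives a decoder that succeeds with a certain number of samples, and a converse shows that no decoder can use far fewer.

Power-law graphs are difficult on both counts because they contain hubs. General learning guarantees are exponential in the total interaction at a hub, while counting arguments give converses that see only the average degree. This paper identifies the quantity that governs the problem for the Ising model. It is the field that the high-degree core of the graph exerts on a hub.

**Related Work:** The closest work is that of Das, Netrapalli, Sanghavi and Vishwanath [1], who followed Tandon and Ravikumar [2] in studying the power-law configuration model. Their main result [1, Theorem IV.4] recovers ferromagnets from $O(\theta_{\min}^{-2}f_{\min}^{-2}\ln p)$ samples, where $f_{\min}$ is a minimum marginal probability. It requires couplings of size $O(\nu^{-2})$, whereas the critical point is $\nu\tanh\theta=1$ [3]. It also requires $\Delta$ to be polylogarithmic when $2<\alpha<3$, and $o(p^{1/8})$ when $\alpha>3$. Their converse is $\Omega(\ln p)$, and they leave the resulting gap for $2<\alpha<3$ open. Their method builds on the conditional independence tests of [4]–[6]. In particular, Anandkumar et al. [5] obtain the rate $\theta_{\min}^{-2}\ln p$ on graphs with small local separators, under a correlation decay condition.

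Algorithms for arbitrary graphs [7]–[10] need no correlation decay, but their guarantees are at least exponential in the width $\lambda=\max_i(|h_i|+\sum_j|\theta_{ij}|)$. The results of [11], [12] go beyond bounded width for spin glasses with random couplings. Converses based on weak edges and on strongly correlated pairs appear in [13], [14]. Bento and Montanari [15] relate the failure of particular algorithms to long-range correlations. Malizia et al. [16] observe numerically that edges between hubs are hard to recover in the ordered phase.

**Main Results:** Theorem IV.4 determines the sample complexity for zero node potentials, up to a constant factor and the constant in the exponent.

| Exponent | Coupling | Order of optimal sample size |
|---|---|---|
| $2<\alpha<3$ | any bounded $\theta$ | $\exp(\Theta(\Delta\theta^{1/(3-\alpha)}))\,\theta^{-2}\ln p$ |
| $\alpha>3$ | $\nu\tanh\theta\le1-\epsilon$ | $\theta^{-2}\ln p$ |
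| $\alpha>3$ | $\nu\tanh\theta\ge1+\epsilon$ | $\exp(\Theta(\Delta))\ln p$ |

The maximum degree may be as large as $o(p^{1/\alpha})$, which is the natural limit of the ensemble. Theorem IV.2 also covers arbitrary node potentials and general degree sequences in the paramagnetic phase. Up to constants, it contains the main theorem of [1].

## II. Preliminaries

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,p\}$. Paths are self-avoiding, and $|\gamma|$ is the number of edges of a path $\gamma$. The letters $c,C$ denote positive constants that depend only on parameters declared to be fixed. We take $p$ sufficiently large throughout.

**Ising Model:** The p.m.f. of $X\in\{-1,1\}^p$ is
$$f(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j\Big).$$
We assume $\theta_{\min}\le|\theta_{ij}|\le\theta$ on edges, and set $\theta_{ij}=0$ otherwise. The bound $\theta$ may depend on $p$, but is at most a fixed $\theta_0$. Write $t=\tanh\theta$. Let $f_r$ be the least probability of a configuration of at most $r$ spins.

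A *boundary condition* on $S\subset V$ is an array $\sigma=(\sigma_{uy})_{u\notin S,y\in S}$ with entries in $[-1,1]$. It defines a model on $V\setminus S$ with node potentials $h_u+\sum_{y\in S}\theta_{uy}\sigma_{uy}$. The *effective field* $g_{v|S}(\sigma)$ is the inverse hyperbolic tangent of the mean of $X_v$ in that model. Conditioning on $X_S=z$ is the case $\sigma_{uy}=z_y$, for which we write $g_{v|S}(z)$. For distinct $i,j\notin S$, the *effective coupling* is
$$J_{ij|S}(z)=\frac14\sum_{x_i,x_j}x_ix_j\ln f(x_i,x_j,z).$$

The next lemma is a form of Weitz's recursion [17]. Put $F_\vartheta(x)=\operatorname{atanh}(\tanh\vartheta\tanh x)$.

**Lemma II.1.** *Let $\sigma^u$ extend $\sigma$ to $S\cup\{v\}$ by $\sigma^u_{u'v}=\operatorname{sign}(u-u')$, where $\operatorname{sign}0=0$. Then*
$$g_{v|S}(\sigma)=h_v+\sum_{y\in S}\theta_{vy}\sigma_{vy}+\sum_{u\notin S\cup\{v\}}F_{\theta_{vu}}\big(g_{u|S\cup\{v\}}(\sigma^u)\big).\tag{1}$$
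*If $\sigma,\sigma'$ differ only in the columns indexed by $Y\subseteq S$, then*
$$|g_{v|S}(\sigma)-g_{v|S}(\sigma')|\le2\theta\sum_{\gamma:v\to Y}t^{|\gamma|-1}.$$
*Moreover, $|J_{ij|S}(z)-\theta_{ij}|\le\theta\sum_{\gamma:i\to j,\,|\gamma|\ge2}t^{|\gamma|-1}$. Both sums run over paths of $G$ with no interior node in $S$.*

*Proof.* Change the spin that $v$ presents to the nodes $u$ from $-1$ to $+1$, one node at a time in increasing order. The change at $u$ multiplies the partition function by $\mathbb Ee^{\theta_{vu}X_u}/\mathbb Ee^{-\theta_{vu}X_u}$, with expectations taken under $\sigma^u$. This ratio equals $\exp(2F_{\theta_{vu}}(g_{u|S\cup\{v\}}(\sigma^u)))$, which proves (1).

Each $F_{\theta_{vu}}$ is $t$-Lipschitz, so the second claim follows by induction on $|V\setminus S|$. For the third, write $2J_{ij|S}(z)=g_{i|S\cup\{j\}}(z,1)-g_{i|S\cup\{j\}}(z,-1)$. Apply (1) once, and then the second claim. ∎

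### A. Learning Problem and Error Criterion

The graph is uniform among simple graphs with a given degree sequence. The potentials are then chosen, possibly as a function of $G$. An algorithm receives the degree sequence, the bounds on the edge potentials and $n$ i.i.d. samples. It errs unless it outputs $G$ exactly.

Fix $\Lambda\ge1$. Let $\mathcal I(\theta)$ be the class of models with zero node potentials and $\theta/\Lambda\le|\theta_{ij}|\le\theta$ on edges. Let $n^*$ be the least $n$ for which some algorithm has error probability at most $1/3$, however the potentials are chosen within $\mathcal I(\theta)$.

## III. Configuration Model

Let the degrees be $d_1,\dots,d_p\ge1$, and put
$$M=\sum_vd_v,\qquad\Delta=\max_vd_v,\qquad\nu=\frac1M\sum_vd_v(d_v-1).$$
For $S\subseteq V$, let $M_S=\sum_{v\in S}d_v$. We use two assumptions.

**(D1)** $\Delta^2\le M^{1-\delta}$ for a fixed $\delta\in(0,1)$.

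**(D2)** The exponent $\alpha>2$ and the minimum degree $d_{\min}$ are fixed. For $d_{\min}\le l\le\Delta$, the number of nodes of degree $l$ lies between two fixed positive multiples of $pl^{-\alpha}$. Also, $\Delta\to\infty$ and $\Delta=o(p^{1/\alpha})$.

The power-law sequences of [1] with $\alpha>2$ and constant $d_{\min}$ satisfy (D2). Under (D2) we have $M=\Theta(p)$, and (D1) holds with $\delta=1-2/\alpha$. We always assume (D1), and set
$$k=\lfloor1/\delta\rfloor+1,\qquad\kappa=\frac{k\delta-1}{k+3}\in(0,1).$$

Give each node $v$ a set of $d_v$ half-edges. We generate $G$ from a uniform pairing of the half-edges, conditioned to give a simple graph. The following estimate uses the standard switching argument [18].

**Lemma III.1.** *Condition on $s$ pairs, where $2s+6\Delta^2<M$. Let $x$ be another half-edge, and let $Y$ be a set of half-edges that excludes $x$ and these pairs. Then*
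$$\frac{|Y|-6\Delta^2}{M}\le P(x\text{ is paired into }Y)\le\frac{|Y|}{M-2s-6\Delta^2}.$$

*Proof.* Take a simple pairing that contains the $s$ pairs and a pair $xy$, with $x$ at node $u$ and $y$ at node $v$. Choose a further ordered pair $(x',y')$ of the pairing, with $x'$ outside the closed neighborhood of $u$ and $y'$ outside that of $v$. There are at least $M-2s-2-2\Delta(\Delta+1)\ge M-2s-6\Delta^2$ choices. Replacing $xy,x'y'$ by $xx',yy'$ gives a simple pairing, from which the original pairing and the choice can be read off. This proves the upper bound. For $|Y|\ge6\Delta^2$, the lower bound follows by applying the upper bound to the complement of $Y$. Otherwise it is trivial. ∎

### A. Path Weights

Fix a partition $V=A\cup B$ and a weight $w\in(0,1]$, both independent of $G$, such that
$$\frac wM\sum_{v\in A}d_v(d_v-1)\le1-\epsilon\tag{2}$$
for a fixed $\epsilon\in(0,1)$. An *$A$-path* has at least one edge and has all its interior nodes in $A$. Its weight is $w^{|\gamma|}$. Let $W(i,j)$ be the total weight of the $A$-paths of $G$ from $i$ to $j$, and let $W(i,B)=\sum_{b\in B\setminus\{i\}}W(i,b)$.

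For a path $\gamma=(v_0,\dots,v_\ell)$ of the complete graph, define
$$\pi(\gamma)=\frac{d_{v_0}d_{v_\ell}\prod_{0<l<\ell}d_{v_l}(d_{v_l}-1)}{(M-6\Delta^2-2\ln^3M)^\ell}.$$
Consider edge-disjoint paths of total length at most $\ln^3M$. By Lemma III.1 and a union bound over half-edges, they all lie in $G$ with probability at most the product of their $\pi$ values. Summing over interior nodes and using (2) gives
$$\sum_{A\text{-paths }\gamma:u\to v,\ |\gamma|\ge\ell}w^{|\gamma|}\pi(\gamma)\le C_0(1-\epsilon/2)^{\ell-1}\frac{wd_ud_v}M,\qquad C_0=4/\epsilon.\tag{3}$$

The next two lemmas turn this bound on expectations into uniform bounds. Their proofs are in the spirit of the deletion method of Janson and Ruciński [19].

**Lemma III.2.** *With probability $1-O(M^{-\kappa})$, the following holds for all $i\ne j$. Apart from at most $2^k$ exceptional paths, the $A$-paths from $i$ to $j$ of length at least two have total weight at most $wM^{-\kappa}$. Some set $U_{ij}\subseteq V\setminus\{i,j\}$ of at most $k$ nodes meets every exceptional path. In particular, $W(i,j)\le C_1w$ with $C_1=2^k+2$.*

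*Proof.* Let $L=\lceil(10/\epsilon)\ln M\rceil$, and call a path *short* if its length is less than $L$. By (3), all $A$-paths with lengths in $[L,2L)$ together have expected weight $O(wM^{-4})$. Their weight is therefore at most $wM^{-2}$ with probability $1-O(M^{-2})$. Every longer $A$-path is a concatenation of such paths. Hence the $A$-paths that are not short have total weight at most $2wM^{-2}$.

View the short $A$-paths of $G$ from $i$ to $j$, other than the edge $ij$, as edge-indicator vectors over $\mathbb F_2$. Put $s=k+1$. Let $N_{ij}$ be the sum, over linearly independent ordered $s$-tuples of these paths, of the product of their weights.

Build the union $\Gamma$ of a tuple one path at a time, cutting each new path at the nodes already present. Each piece is either an old edge or an *ear*, meaning an $A$-path with old endpoints, new edges and new interior nodes. Count the first path as an ear too, and let $r$ be the number of ears.

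The graph $\Gamma$ has at most $sL$ nodes and has cycle rank $r-1$. Its edge sets whose odd-degree nodes form $\emptyset$ or $\{i,j\}$ thus make up a space of dimension $r$. It follows that $r\ge s$, and that each sequence of ears comes from at most $2^{rs}$ tuples. Since $w\le1$, the weight of a tuple is at most the product of the weights of its ears. By (3),
$$\mathbb EN_{ij}\le\frac{C_0wd_id_j}M\sum_{r\ge s}2^{rs}\Big(\frac{C_0s^2L^2w\Delta^2}M\Big)^{r-1}\le C\frac{d_id_j}Mw^sL^{2k}M^{-k\delta}.$$
Let $\tau=wM^{-\kappa}/2$. By Markov's inequality, the probability that some $N_{ij}\ge\tau^s$ is at most $CL^{2k}M^{1-k\delta+s\kappa}=CL^{2k}M^{-2\kappa}$.

Suppose $N_{ij}<\tau^s$. Then there is a subspace, spanned by at most $k$ of the paths, outside which the paths weigh less than $\tau$ in total. Otherwise, choosing $s$ paths successively would give $N_{ij}\ge\tau^s$. Declare the paths in this subspace exceptional. Row reduction gives at most $k$ pivot edges, none equal to $ij$, such that every nonzero vector of the subspace contains one of them. Form $U_{ij}$ by taking an endpoint outside $\{i,j\}$ from each pivot edge. ∎

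**Lemma III.3.** *Let $\mu_v=C_0wd_vM_B/M$, and suppose $\mu_v\le1$ for all $v\in A$. With probability $1-O(M^{-\kappa})$, every node $i$ satisfies*
$$W(i,B)\le3\mu_i+C_2w\ln^2M.$$

*Proof.* Fix $i$. A *growth sequence* is a sequence of short $A$-paths built as follows. Let $V_l$ consist of $i$ and the nodes of the first $l$ paths. The next path starts at $i$ or in $V_l\cap A$, has no other node in $V_l$, and ends in $B$. Its *score* is its weight, multiplied by $C_1w$ if it does not start at $i$.

Put $r=\lceil3\ln M\rceil$ and $m=\mu_i+C_1wrL$. The paths of a growth sequence are edge-disjoint. By (3), the product of scores, summed over all growth sequences of $r$ paths in $G$, has expectation at most $m^r$. It is less than $(3m)^r$ with probability at least $1-M^{-3}$. On that event, some growth sequence of $l<r$ paths has one-step extensions of total score less than $3m$.

Assume also the conclusion of Lemma III.2. Split each short $A$-path from $i$ to $B$ at its last node $v$ in $V_l$. The paths that end at $v$ have total weight at most $\sum_{v\in V_l\setminus\{i\}}W(i,v)\le C_1wrL$. For the other paths, the part after $v$ is an extension, and the parts before a given $v\ne i$ have total weight at most $C_1w$. Thus $W(i,B)\le3m+C_1wrL+2wM^{-2}$. A union bound over $i$ completes the proof. ∎

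We record two consequences of Lemmas II.1 and III.2, valid when $w\ge t$. If $S\cup\{v\}\supseteq B$ and $\sigma,\sigma'$ differ only in the columns $Y$, then
$$|g_{v|S}(\sigma)-g_{v|S}(\sigma')|\le\frac{2\theta}w\sum_{y\in Y}W(v,y)\le2C_1\theta|Y|.\tag{4}$$
If $S\cup\{i,j\}\supseteq B$, then for every $z$,
$$|J_{ij|S}(z)-\theta_{ij}|\le\begin{cases}\theta(2^kw+M^{-\kappa})&\text{always},\\ \theta M^{-\kappa}&\text{if }S\supseteq U_{ij}.\end{cases}\tag{5}$$

### B. Connections Between Hubs

Assume (D2), and let $K=\{v:d_v\ge\Delta/2\}$. Then $M_K=\Theta(p\Delta^{2-\alpha})$, so $\Delta^2=o(M_K)$ and $\ln M_K=\Theta(\ln p)$. For an integer $2\le D\le\Delta$, put
$$\psi(r)=r(\min(r,D)-1),\qquad\nu_D=\frac1M\sum_v\psi(d_v).$$

**Lemma III.4.** *Suppose $t\nu_D\ge1+\epsilon$, with $\epsilon\in(0,1)$ fixed. Keep each edge of $G$ independently with probability $t$. For distinct $a,b\in K$, the probability over $G$ and the kept edges that $a$ and $b$ are disconnected is at most $3e^{-c\Delta/D}$.*

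*Proof.* We use a two-color version of the exploration of Molloy and Reed [20]. Put $N=M\nu_D/D$. Then $M_K/4\le N\le M$, so $\Delta^2=o(N)$. Let $s_0=\lfloor\epsilon N/300\rfloor$.

Initially the half-edges of $a$ are red, those of $b$ are blue, and all others are neutral. A *red move* takes a red half-edge, reveals its partner and whether the edge is kept, and removes both half-edges. Suppose the edge is kept and the partner was one of $r$ neutral half-edges at its node. Then $\min(r,D)-1$ of the remaining ones become red. Blue moves are defined in the same way. Red half-edges always belong to the cluster of $a$, and blue ones to that of $b$.

Perform $s_0$ rounds, each consisting of a red move and a blue move. A color *fails*, and the process stops, if its count after round $s$ is at most $1+\epsilon s/4$. A color that starts a round with count at least $4s_0$ becomes *saturated* and gains no half-edges from then on. It cannot fail, because it loses at most three half-edges per round. Each count stays below $4s_0+\Delta$. Hence at most $13s_0$ half-edges are colored or removed at any time.

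In one round, the count of an unsaturated color changes by $\xi-1-\zeta$. Here $\xi\in[0,D]$ is its gain, and $\zeta\le2$ counts the revealed partners of that color. Let $r_v$ be the number of neutral half-edges at $v$ just before that color moves. The function $\psi$ is $2D$-Lipschitz, so $\sum_v\psi(r_v)\ge D(N-26s_0)$. Apply Lemma III.1 to the sets of half-edges that offer a gain of at least $l$, and sum over $1\le l<D$. Conditionally on the past, this gives
$$\mathbb E\xi\ge\frac{tD(N-26s_0-6\Delta^2)}M\ge1+\frac{3\epsilon}4.$$
The upper bound in Lemma III.1 gives $\mathbb E\zeta\le20s_0/M\le\epsilon/4$.

Thus $Y=\xi-1-\zeta-\epsilon/4$ satisfies $\mathbb EY\ge\epsilon\,\mathbb E\xi/7$ and $\mathbb EY^2\le D\,\mathbb E\xi+11\le7D\,\mathbb E\xi$. Take $\eta=\epsilon/(50D)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\eta Y}\le1$. By optional stopping, each color fails with probability at most $e^{-\eta(\Delta/2-1)}$.

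If neither fails, make $s_1=\lfloor\epsilon s_0/8\rfloor$ further red moves without gains. Red half-edges remain available, and at least $s_1$ blue ones remain throughout. By Lemma III.1, each move joins the two clusters with conditional probability at least $ts_1/(2M)$. All these moves miss with probability at most $\exp(-ts_1^2/(2M))$. Since $tN/M\ge1/D$, this is at most $e^{-cN/D}\le e^{-c\Delta/D}$. ∎

## IV. Learning Algorithms: Limits and Design

### A. Necessary Number of Samples (Converse)

Two hubs that almost always agree can exchange neighbors with little effect on the samples. The next theorem quantifies this.

**Theorem IV.1.** *Assume (D2). Let all edge potentials equal $\theta$ and all node potentials equal $h\ge0$. Any algorithm recovers $G$ with probability at most*
$$o(1)+\frac{Cn\theta^2q}{\ln p},$$
*where $q$ may be taken to be any of the following:*

*(a) $1$;*

*(b) $3e^{-c\Delta/D}$, if $h=0$ and $D$ is as in Lemma III.4;*

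*(c) $\exp(-t\tanh(h)\Delta/2)$.*

*Proof.* Let $q_0=\max_{a,b\in K}P(X_a\ne X_b)$, where the probability includes the randomness of $G$. We first show that $q_0\le q$. In a zero-field ferromagnet, $P(X_a\ne X_b)$ is half the probability that $a,b$ are disconnected in the random-cluster model. That model dominates independent percolation with edge probabilities $\tanh\theta_{ij}$ [21, Chapters 1 and 3]. Lemma III.4 therefore gives (b). For (c), represent the field by an extra node, joined to every node with potential $h$. Each node of $K$ has at least $\Delta/2$ edge-disjoint two-step routes to it, and each route is kept with probability $t\tanh h$.

Now draw two directed edges $(a,u)$ and $(b,v)$ of $G$, independently and uniformly among the $M_K$ that start in $K$. The pair $(a,b)$ is independent of $G$. Suppose $v$ is outside the closed neighborhood of $a$, and $b$ is outside that of $u$. Then form $G'$ by replacing $au,bv$ with $av,bu$. Otherwise set $G'=G$, which happens with probability at most $4\Delta^2/M_K=o(1)$.

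Choosing $(a,v),(b,u)$ reverses the move, so the transition kernel is symmetric. Given $G'$, each value of $G$ other than $G'$ therefore has probability at most $4/M_K^2$.

When $G'\ne G$, the two models satisfy $f_G\propto f_{G'}e^Y$, with $Y=\theta(X_a-X_b)(X_u-X_v)$. Hence
$$\mathrm{KL}(f_G\|f_{G'})=\mathbb E_{f_G}Y+\ln\mathbb E_{f_G}e^{-Y}\le\mathbb E_{f_G}(Y+e^{-Y}-1)\le8e^{4\theta}\theta^2P_{f_G}(X_a\ne X_b).$$

Let $P$ be the joint law of $G$, $G'$ and the samples. Let $Q$ be the same law with the samples drawn from $f_{G'}$ instead. Then $\mathrm{KL}(P\|Q)\le Cn\theta^2q_0$. Let $\mathcal E$ be the event that $G\ne G'$ and the algorithm outputs $G$. Under $Q$, the output is independent of $G$ given $G'$, so $Q(\mathcal E)\le4/M_K^2$. The data processing inequality gives
$$P(\mathcal E)\ln(M_K^2/4)\le Cn\theta^2q_0+\ln2.$$
Since $\ln M_K=\Theta(\ln p)$, the theorem follows. ∎

### B. Learning in the Paramagnetic Phase (Achievability)

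Let $\hat J_{ij|S}$ be the effective coupling computed from the empirical p.m.f. at $z=(1,\dots,1)$. We apply to it the min–max search used in [4], [6].

> **Algorithm 1.** For each pair $i<j$, compute
> $$\hat\theta_{ij}=\min_U\max_{U'}\hat J_{ij|U\cup U'},$$
> where $U,U'$ range over subsets of $V\setminus\{i,j\}$ of size at most $k$. Output the pairs with $|\hat\theta_{ij}|>\theta_{\min}/2$.

**Theorem IV.2.** *Assume (D1), $t\nu\le1-\epsilon$ for a fixed $\epsilon\in(0,1)$, and $\theta_{\min}\ge8\theta M^{-\kappa}$. The signs of the edge potentials and the node potentials are arbitrary. If*
$$n\ge\frac{C\ln p}{f_{2k+2}\,\theta_{\min}^2},$$
*then Algorithm 1 recovers $G$ with probability $1-O(p^{-\kappa})$, in time $O(np^{2k+2})$. For zero node potentials, $f_{2k+2}\ge c$.*

*Proof.* Apply Lemma III.2 with $A=V$ and $w=t$. By the multiplicative Chernoff bound, with probability at least $1-1/p$ the logarithms of all marginal probabilities on at most $2k+2$ nodes are estimated to within $\theta_{\min}/8$. By (5), we then have $|\hat J_{ij|U\cup U'}-\theta_{ij}|\le\theta_{\min}/4$ whenever $U\cup U'\supseteq U_{ij}$.

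Taking $U=U_{ij}$ shows that $\hat\theta_{ij}\le\theta_{ij}+\theta_{\min}/4$. Taking $U'=U_{ij}$ for each $U$ shows that $\hat\theta_{ij}\ge\theta_{ij}-\theta_{\min}/4$. So every pair is classified correctly.

For $|S|\le2k+1$, inequality (4) bounds the oscillation of $g_{v|S}$ by a constant. Thus $f(x_v|x_S)$ is within a constant factor of its average $f(x_v)$. By the chain rule,
$$c\prod_{v\in S}f(x_v)\le f(x_S)\le C\prod_{v\in S}f(x_v)\qquad(|S|\le2k+2).\tag{6}$$
For zero node potentials, $f(x_v)=1/2$, which gives the last claim. ∎

The search can often be shortened. For ferromagnets, the FKG inequality in the model without the edge $ij$ gives $J_{ij|S}\ge\theta_{ij}$. One can then take $U'=\emptyset$, and the time is $O(np^{k+2})$. For any signs, if $2^k\theta^2\le\theta_{\min}/8$, the first bound in (5) allows $U=U'=\emptyset$, and the time is $O(np^2)$.

### C. Learning at Every Temperature for $2<\alpha<3$ (Achievability)

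In the ordered phase, the path sums over the whole graph are no longer small. We condition on all high-degree nodes, which leaves a paramagnetic system. There are too many such nodes to tabulate their configurations, so we learn their effect by regression.

Assume (D2) with $2<\alpha<3$ and $\Delta\ge p^{\delta'}$ for a fixed $\delta'>0$. Let the model lie in $\mathcal I(\theta)$. Put
$$H=\Delta\theta^{1/(3-\alpha)},\qquad w=\min(1,2\theta),\qquad D=(c_1/w)^{1/(3-\alpha)}.$$
The *core* is $B=\{v:d_v>D\}$, and $A=V\setminus B$.

By (D2), $\sum_{v\in A}d_v^2\le CMD^{3-\alpha}$ and $M_B\le CMD^{2-\alpha}$. We choose the constant $c_1$ small enough that (2) holds with $\epsilon=1/2$ and that $\mu_v\le d_v/(24D)$ for all $v$. Call $G$ *good* if the conclusions of Lemmas III.2 and III.3 hold. This has probability $1-O(p^{-\kappa})$.

We have $\Delta/D\le CH$. Also $w\ln^2M\le1+H$, since $w>\ln^{-2}M$ forces $H\ge p^{\delta'/2}$. Every good graph therefore satisfies
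$$W(v,B)\le\frac{d_v}{8D}+C_2w\ln^2M\le\frac R3,\qquad R:=C_3(1+H),\tag{7}$$
for a constant $C_3\ge1$.

Suppose $i,j\notin S$, $S\cup\{i,j\}\supseteq B$ and $|S\setminus B|\le2k$. The fields $g_{i|S\cup\{j\}}$ and $g_{j|S\cup\{i\}}$ are odd functions. By (4) and (7), they are bounded by $C(1+H)$. Hence, for all $x_i,x_j,z$,
$$f(x_i,x_j\mid X_S=z)\ge\beta:=e^{-C_4(1+H)}.\tag{8}$$

Set $\kappa'=\min(\kappa,\delta'(3-\alpha)/2)$ and $c_0=\kappa'/(4C_4)$. We first treat the case
$$t\nu>1/2,\qquad H\le c_0\ln p.\tag{9}$$
In this case $1/(2p)\le\theta\le p^{-\kappa'}$, $w=2\theta$ and $\beta^2\ge cp^{-\kappa'/2}$. Moreover, $W(v,B)\le1/8+o(1)$ for all $v\in A$.

Fix a pair $i,j$. Write $S=B\setminus\{i,j\}$, $A'=A\setminus\{i,j\}$, $Z=X_S$ and $g_v=g_{v|S}$. We test the quantity $\rho_{ij}=\mathbb E\operatorname{Cov}(X_i,X_j\mid Z)$, using the identity
$$\operatorname{Cov}(X_i,X_j\mid z)=4f(1,-1\mid z)f(-1,1\mid z)\big(e^{4J_{ij|S}(z)}-1\big).$$

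**Non-neighboring Nodes:** If $ij\notin E$, then (5) gives $|J_{ij|S}(z)|\le C\theta p^{-\kappa'}$. Therefore
$$|\rho_{ij}|=o(\beta^2\theta).\tag{10}$$

**Neighboring Nodes:** If $ij\in E$, then (5) shows that $J_{ij|S}(z)$ has the sign of $\theta_{ij}$ and magnitude in $[\theta/(2\Lambda),2\theta]$, for every $z$. By (8),
$$|\rho_{ij}|\ge4\beta^2\theta/\Lambda.\tag{11}$$

**Learning the Effect of the Core:** To estimate $\rho_{ij}$ we need the nonlinear functions $g_i$ and $g_j$. The next lemma shows that rough estimates of the fields on $A'$ supply features from which better estimates can be built linearly.

Let $\|\cdot\|$ be the $L^2$ norm under the law of $Z$. Let $[x]_s$ denote $x$ clipped to $[-s,s]$. Put $\Phi(x)=\tanh x-x$ and $T=\lceil\log_2(1/\theta)\rceil$. Given functions $(\hat g_v)_{v\in A'}$ of $z$, their *features* are
$$z_b\quad(b\in S),\qquad\frac{\Phi([\hat g_v(z)]_s)}s\quad\big(v\in A',\ s\in\{2^{-2},\dots,2^{-T}\}\big).$$
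There are $O(p\ln p)$ features, each bounded by one.

**Lemma IV.1.** *Assume (9), let $G$ be good, and let $\chi=\max_{v\in A'}\|[\hat g_v]_{1/4}-g_v\|$. For each $o\notin S$, some linear combination $\bar g$ of the features, with coefficients of $\ell_1$ norm at most $R$, satisfies*
$$\|\bar g-g_o\|\le\tfrac12W(o,B)\chi+C\theta(1+W(o,B)).$$
*Also, $|g_v|\le1/4$ for all $v\in A'$.*

*Proof.* Let $\gamma$ range over the paths of $G$ that start at $o$ and have all other nodes in $A'$, including the path of length zero. Let $\theta_\gamma$ be the product of the edge potentials along $\gamma$.

Fix the spins in $\{i,j\}\setminus\{o\}$ to $+1$ and iterate (1) from $o$. This attaches a function $g_\gamma(z)$ to each $\gamma$. If $\gamma$ ends at $v$, then $g_\gamma(z)$ is the effective field at $v$ given $z$ on $S$ and a boundary condition on $Y=(\gamma\cup\{i,j\})\setminus\{v\}$ that does not depend on $z$. The mean $\tanh g_v(z)$ is an average of the values $\tanh g_{v|S\cup Y}(z,x_Y)$. By (4),
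$$|g_\gamma-g_v|\le\eta_\gamma:=4C_1\theta(|\gamma|+1).$$
Let $g_\gamma^+$ and $g_\gamma^-$ be the even and odd parts of $g_\gamma$. Since $g_v$ is odd,
$$|g_\gamma^+|\le\eta_\gamma,\qquad|g_\gamma^--g_v|\le\eta_\gamma.\tag{12}$$

Lemma II.1 gives $|g_\gamma^-|\le\omega_\gamma$, where $\omega_\gamma$ is the sum of $\theta^{|\gamma'|}$ over paths $\gamma'$ from $v$ to $S$ with interior in $A'\setminus\gamma$. If $v\in A'$, then $\omega_\gamma\le W(v,B)\le1/8+o(1)$. Taking $o=v$ and $|\gamma|=0$ proves $|g_v|\le1/4$.

Each concatenation $\gamma\gamma'$ is an $A$-path from $o$ to $B$. Since $\sum_{l=1}^{\ell-1}(l+1)\le2^\ell$ and $w=2\theta$, it follows that
$$\sum_{|\gamma|\ge1}(|\gamma|+1)|\theta_\gamma|\omega_\gamma\le W(o,B).\tag{13}$$

For $|\vartheta|\le\theta$ we have $F_\vartheta'(x)=\vartheta(\operatorname{sech}^2x+O(\theta^2))$, and $\operatorname{sech}^2$ is $1$-Lipschitz. The odd part of $F_\vartheta(g_\gamma)$ is therefore
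$$\frac12\int_{-g_\gamma^-}^{g_\gamma^-}F_\vartheta'(g_\gamma^++x)\,dx=\vartheta\big(g_\gamma^-+\Phi(g_\gamma^-)+O(\eta_\gamma\omega_\gamma)\big).$$
Take odd parts in (1), which removes the terms that are constant in $z$, and substitute repeatedly for the linear terms $g_\gamma^-$. Using (12) and (13), we obtain uniformly in $z$
$$g_o(z)=\sum_{b\in S}a_bz_b+\sum_{|\gamma|\ge1}\theta_\gamma\Phi(g_\gamma^-(z))+O\big(\theta(1+W(o,B))\big),$$
where $\sum_b|a_b|\le W(o,B)$.

Since $|\Phi(x)|\le|x|^3$, the terms with $\omega_\gamma<\theta$ contribute at most $\theta^2W(o,B)$, and we drop them. For each remaining $\gamma$, let $s$ be the power of two in $[\omega_\gamma,2\omega_\gamma)$. Then $2^{-T}\le s\le1/4$. Replace $\Phi(g_\gamma^-)$ by $\Phi([\hat g_v]_s)$, where $v$ is the end of $\gamma$.

On $[-s,s]$ we have $|\Phi'|\le s^2\le\omega_\gamma/2$. By (12), the replacement changes $\Phi(g_\gamma^-)$ by at most $\omega_\gamma(\chi+\eta_\gamma)/2$ in norm. The feature it uses receives the coefficient $\theta_\gamma s$, of magnitude at most $2|\theta_\gamma|\omega_\gamma$. Summing with (13) gives the stated error and a coefficient norm of at most $3W(o,B)\le R$. ∎

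The algorithm iterates this improvement. Its last step is the residual covariance statistic of Shah and Peters [22], with sample splitting as in [23]. The bias of that statistic is a product of two regression errors.

> **Algorithm 2.** For $0\le r\le T$, put $\lfloor2^{-r-2}n\rfloor$ samples in batch $r$. The remaining samples form a test batch. For each pair $i<j$:
>
> 1. Set $\hat g_v=0$ for all $v\in A'$.
> 2. For $r=T,T-1,\dots,0$, form the features of the current functions. Then, for every $o\notin S$, let the new $\hat g_o$ minimize the average of $\ln\cosh g(Z)-X_og(Z)$ on batch $r$, to accuracy $n^{-1/2}$. The minimum is over combinations $g$ of these features with coefficients of $\ell_1$ norm at most $R$.
> 3. Let $\hat\rho_{ij}$ be the average of $(X_i-\tanh\hat g_i(Z))(X_j-\tanh\hat g_j(Z))$ on the test batch.
> 4. Declare $ij$ an edge if $|\hat\rho_{ij}|>2\beta^2\theta/\Lambda$.

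**Performance Analysis:** Each regression minimizes a Lipschitz convex function over an $\ell_1$ ball. Algorithm 2 therefore runs in time polynomial in $n$ and $p$.

**Theorem IV.3.** *Assume (D2), $2<\alpha<3$ and $\Delta\ge p^{\delta'}$. For models in $\mathcal I(\theta)$, the graph can be recovered with probability $1-O(p^{-\kappa})$ from*
$$n\ge Ce^{CH}\theta^{-2}\ln p,\qquad H=\Delta\theta^{1/(3-\alpha)},$$
*samples. If $H\le c_0\ln p$, the running time is polynomial in $n$ and $p$.*

*Proof.* If $t\nu\le1/2$, use Theorem IV.2. Otherwise, suppose that $G$ is good.

*Case 1: $H\le c_0\ln p$.* We run Algorithm 2. Consider a regression on a batch of size $n'$, and condition on the batches used before it, which fixes the features. The loss is $2$-Lipschitz in $g$ and bounded by $2R$. By the Rademacher bound for $\ell_1$ balls [24, Theorem 26.15], the empirical and expected losses differ uniformly by at most $CR\sqrt{\ln p/n'}$, with probability at least $1-p^{-5}$. A union bound covers all $O(p^3\ln p)$ regressions.

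The expected loss of $g$ minus that of $g_o$ is an averaged divergence between binary distributions. It is at least $\frac12\|\tanh g-\tanh g_o\|^2$ by Pinsker's inequality. It is at most $\frac12\|g-g_o\|^2$ because $(\ln\cosh)''\le1$. Comparing with $\bar g$ from Lemma IV.1, the output of round $r$ satisfies
$$\|\tanh\hat g_o-\tanh g_o\|\le\tfrac12W(o,B)\chi+C\theta(1+W(o,B))+C\sqrt R\Big(\frac{2^r\ln p}n\Big)^{1/4}.\tag{14}$$

For $|y|\le1/4$ we have $|[x]_{1/4}-y|\le2|\tanh x-\tanh y|$. Also $W(o,B)\le1/4$ on $A'$. So round $r$ replaces $\chi$ by at most
$$\chi/4+C\theta+C\sqrt R\,(2^r\ln p/n)^{1/4}.$$
Initially $\chi\le1/4$. Since $\sum_r4^{-r}2^{r/4}$ converges and $4^{-T}\le\theta$, after round $1$ we have $\chi\le C\theta+C\sqrt R(\ln p/n)^{1/4}$. By (7) and (14), round $0$ then gives
$$\|\tanh\hat g_o-\tanh g_o\|\le CR\theta+CR^{3/2}(\ln p/n)^{1/4},\qquad o\in\{i,j\}.$$

Given the training batches, the mean of $\hat\rho_{ij}$ is
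$$\rho_{ij}+\mathbb E\big[(\tanh g_i-\tanh\hat g_i)(\tanh g_j-\tanh\hat g_j)\big].$$
The test batch has at least $n/2$ samples. By the Cauchy–Schwarz and Hoeffding inequalities, with probability $1-O(1/p)$ all pairs satisfy
$$|\hat\rho_{ij}-\rho_{ij}|\le CR^2\theta^2+CR^3\sqrt{\ln p/n}.$$
The first term is $o(\beta^2\theta)$ under (9). The second is at most $\beta^2\theta/\Lambda$ once $n\ge CR^6\beta^{-4}\theta^{-2}\ln p$, which the hypothesis ensures. By (10) and (11), every pair is classified correctly.

*Case 2: $H>c_0\ln p$.* Here we can afford factors polynomial in $p$, so we match pair correlations as in [13]. Let $f,f'\in\mathcal I(\theta)$ have distinct good graphs, and let $ij$ be an edge of exactly one of them. Let $S$ consist of $B\setminus\{i,j\}$ and the sets $U_{ij}$ of both graphs.

By (5), the two effective couplings differ by at least $\theta/(2\Lambda)$ at every $z$. By (8), one of the four conditional probabilities of $(x_i,x_j)$ then differs by at least $\beta\theta/(2\Lambda)$. Since $\sum_zf(z)\|f(\cdot|z)-f'(\cdot|z)\|_1\le2\|f-f'\|_1$, Pinsker's inequality gives
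$$\Big(\frac{\beta\theta}{4\Lambda}\Big)^2\le\mathrm{KL}(f\|f')+\mathrm{KL}(f'\|f)=\sum_{u<v}(\theta_{uv}-\theta'_{uv})(\mathbb E_fX_uX_v-\mathbb E_{f'}X_uX_v).$$
We have $\sum_{u<v}|\theta_{uv}-\theta'_{uv}|\le M\theta$, so some pair correlation differs by at least $\beta^2\theta/(16\Lambda^2M)$. This gap is at least $e^{-CH}$, because $\theta\ge1/p$ and $p\le e^{H/c_0}$.

By Hoeffding's inequality, $e^{CH}\ln p$ samples estimate all pair correlations to within a third of the gap, with probability at least $1-1/p$. Output any good graph that carries a model in $\mathcal I(\theta)$ matching the estimates to that accuracy. The true graph is the only such graph. ∎

### D. Matching the Two Bounds

**Theorem IV.4.** *Assume (D2) with $\alpha\ne3$ and $\Delta\ge p^{\delta'}$. Fix $\epsilon\in(0,1)$, and let*
$$H=\begin{cases}\Delta\theta^{1/(3-\alpha)},&2<\alpha<3,\\0,&\alpha>3,\ \nu\tanh\theta\le1-\epsilon,\\ \Delta,&\alpha>3,\ \nu\tanh\theta\ge1+\epsilon.\end{cases}$$
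*In each of these cases,*
$$c\,e^{cH}\,\frac{\ln p}{\theta^2}\ \le\ n^*\ \le\ C\,e^{CH}\,\frac{\ln p}{\theta^2}.$$

*Proof.* Let $2<\alpha<3$. The upper bound is Theorem IV.3. By (D2), $\nu_D\ge cD^{3-\alpha}$ for $2d_{\min}\le D\le\Delta$. Also $t\ge c\theta$. Take $D=\lceil C\theta^{-1/(3-\alpha)}\rceil$ with $C$ large. If $D\le\Delta$, then $t\nu_D\ge3/2$ and $\Delta/D\ge cH$, so Theorem IV.1(b) gives the lower bound. If $D>\Delta$, then $H=O(1)$ and Theorem IV.1(a) suffices.

Let $\alpha>3$. If $t\nu\le1-\epsilon$, use Theorems IV.1(a) and IV.2. Now suppose $t\nu\ge1+\epsilon$. Since $\nu-\nu_D\le CD^{3-\alpha}$, some constant $D$ has $t\nu_D\ge1+\epsilon/2$, and Theorem IV.1(b) gives the lower bound. For the upper bound, [10, Theorem 1] estimates all edge potentials of a model of width at most $\lambda$ to within $\eta$, with probability $2/3$, from $O(\lambda^2e^{12\lambda}\eta^{-4}\ln p)$ samples. Take $\lambda=\theta\Delta$ and $\eta=\theta/(3\Lambda)$, and note that $\theta\ge1/\nu\ge c$. ∎

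**Consequences of Theorem IV.4:** For $\alpha>3$ and constant $\theta$, the critical point is a sharp threshold for learning. Below it, $\Theta(\ln p)$ samples are needed and suffice. Above it, the requirement is $\exp(p^{\Omega(1)})$.

For $2<\alpha<3$ we have $\nu=\Theta(\Delta^{3-\alpha})$, so $H=\Theta((\theta\nu)^{1/(3-\alpha)})$. The rate $\theta^{-2}\ln p$ thus persists at the critical point and at every fixed multiple of it. Provided $1/\theta$ is polynomial in $p$, polynomially many samples suffice exactly when $\theta\nu=O((\ln p)^{3-\alpha})$.

**Comparison with Previous Results:** The hypotheses of [1, Theorem IV.4] imply those of Theorem IV.2 with $\epsilon=1/2$, $\delta=3/4$ and $k=2$. The ferromagnetic version of Algorithm 1 then performs $O(p^4)$ tests, as in [1]. We read $f_{\min}$ in [1] as $f_3$, the least probability of the events conditioned on there. By (6), $1/f_6\le C/f_3^2$, so our sample bound is no worse in order.

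Some dependence on marginal probabilities is unavoidable. It is suggested in [1] that $f_{\min}$ stays bounded below when node potentials are bounded. However, Theorem IV.1(c) shows that fixed $\theta,h>0$ force $e^{\Omega(\Delta)}\ln p$ samples.

For $2<\alpha<3$ and zero node potentials, the best bound in [1] is $O(\nu^4\ln p)$, at $\theta=\Theta(\nu^{-2})$. Theorem IV.1(a) shows that this is optimal at that coupling, which closes the gap left there. At $\theta=\Theta(1/\nu)$, a range that [1] excludes, we obtain $\Theta(\nu^2\ln p)$. The width at that coupling is $\Theta(\Delta^{\alpha-2})$, so the guarantees of [7]–[10] are at least exponential in a power of $p$.

## V. Conclusion

We determined the sample complexity of zero-field Ising models on power-law graphs, up to a constant factor and the constant in the exponent. The exponent $\alpha=3$ separates two behaviors. Above it, the phase transition is a barrier for every algorithm. Below it, conditioning on the core permits optimal learning, in polynomial time, inside the ordered phase.

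Three cases remain open. We do not determine the rate in the critical window for $\alpha>3$, or beyond the paramagnetic phase for $\alpha=3$. For $2<\alpha<3$ and $H>c_0\ln p$, our estimator uses exhaustive search, and we do not know whether an efficient one attains the same bound.
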